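# MINIMAX RATES FOR ADDITIVE PROJECTIONS WITH ERRORS IN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the best additive approximation to a regression function on a window can be estimated when the $d$ covariates carry independent ordinary smooth errors of known distribution and order $\beta$. The regression function need not be additive, and the covariates may fall outside the window. We assume one derivative for the regression function and for the positive design density, and two for the additive approximation. For the unit cube, the $L_2$ minimax rate is the univariate rate $n^{-2/(5+2\beta)}$ if and only if $\beta<1/2$. Otherwise it is $n^{-1/(2+2\beta)}$ times an explicit power of $\log n$. Thus the threshold and exponents that Han and Park gave as upper bounds in the exactly additive model are sharp for this wider problem. The rates depend, however, on the shape of the window. For a class of convex windows that includes the cube cut by a bound on the sum of $k$ coordinates, $2\le k\le d-1$, the threshold is $1/(2k)$ and the rate above it is $n^{-1/(2+(k+1)\beta)}$. Errors of any positive order can therefore bring back the curse of dimensionality. The lower and upper bounds match, logarithms included, in both $L_2$ and the uniform norm.

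*Key words and phrases.* Additive projection, errors-in-variables, minimax lower bound, smooth backfitting, curse of dimensionality.

## 1. Introduction

Suppose that we observe $n$ independent copies of $(\mathbf Z,Y)$, where

$$Y=m(\mathbf X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid \mathbf X)=0,\qquad \mathbf Z=\mathbf X+\mathbf U. \tag{1.1}$$

Here $\mathbf X$ has a density $p$ on $\mathbb R^d$, $d\ge2$, and $\mathbf U$ is a measurement error. Given a window $W\subset Q=[0,1]^d$, the *additive projection* is the function $f(\mathbf x)=f_1(x_1)+\dots+f_d(x_d)$ that minimizes

$$\mathbb E\big[(Y-f(\mathbf X))^2\,1_W(\mathbf X)\big]. \tag{1.2}$$

It equals $m$ on $W$ when $m$ is additive, and otherwise it is what an additive least squares fit estimates. This target goes back to Stone [17], and projection is the principle behind the smooth backfitting (SBF) of Mammen, Linton and Nielsen [12]. Fitting on a compact window is the usual way to handle covariates with a larger support; see [10], for example.

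Han and Park [9] extended SBF to contaminated covariates, for additive $m$ and $\mathbf X$ supported on $W=Q$. For errors whose characteristic functions decay like $|t|^{-\beta}$, their interior rates are, apart from logarithms,

$$n^{-2/(5+2\beta)}\quad(\beta\le1/2),\qquad n^{-1/(2+2\beta)}\quad(\beta>1/2). \tag{1.3}$$

The first is the optimal univariate rate [4, 5]. The second arises from their bound on the errors that backfitting passes between components, and they give no lower bound for it.

In this paper, we show that the exponents in (1.3) are the minimax exponents for the additive projection on the cube, under the same orders of smoothness. We also find the exact logarithmic factors. The lower bound holds even if $m$ is within $o(1)$ of an additive function and $\mathbf X$ leaves the cube with an arbitrarily small fixed probability. We do not claim that (1.3) is optimal within the exact model of [9]. What follows from our bound is that no improvement of the exponents can survive these small departures from that model.

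We then show that the freedom of (1.3) from the dimension is tied to the shape of the window. Cut off a sparsely observed corner by requiring that the sum of $k$ covariates not exceed a given value, where $2\le k\le d-1$. Without measurement errors the rate remains $n^{-2/5}$. With them, the threshold drops from $1/2$ to $1/(2k)$, and the rate above it becomes $n^{-1/(2+(k+1)\beta)}$.

The following picture guides the proofs. Perturb $p$ by a function of height $h$ that lives within distance $h$ of a face of $W$. Let it oscillate at scale $h$ both across the face and along a coordinate $x_1$ parallel to the face. The part inside $W$ moves $f_1$ by $h^2$. The errors damp the perturbation by a factor $h^\beta$ for each coordinate in which it oscillates. If the normal of the face has $k$ nonzero entries, there are $k+1$ such coordinates. An $x_1$-interval of length $h$ then carries information of order $nh^{4+2(k+1)\beta}$. The faces of the cube have $k=1$, which gives the second rate in (1.3).

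Other work on additive models with contaminated covariates treats partially linear models [11], a mismeasured covariate accompanied by exactly observed ones [3], and errors that vanish with $n$ [8, 10]. In [6], a rough design density slows error-free additive regression, but there the function class itself depends on the density. The closest precedent for our lower bound is the change of regime at $\beta=1/2$ in the deconvolution of a distribution function [2, 7], an analogy already noted in [9]; see [14] for general linear functionals. Those results concern a single covariate. To our knowledge, neither a lower bound matching the second rate in (1.3) nor the dependence on the window has been established before.

## 2. Methodology

### 2.1. Windows and estimating equations

We consider

$$W=[0,1]^{d-k}\times D,\qquad 1\le k\le d-1 .$$

For $k=1$ we take $D=[0,1]$, so that $W=Q$. For $k\ge2$ we take a closed convex set $D\subset[0,1]^k$ with the following properties.

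**(W1)** For some interval $I\subset[0,1]$ of positive length, $D$ contains every point of $[0,1]^k$ that has at most one coordinate outside $I$.

**(W2)** For each coordinate, the sections of $D$ at heights $x,x'\in[0,1]$ have a symmetric difference of $(k-1)$-dimensional volume at most $C|x-x'|$.

**(W3)** Near some point $\mathbf y_0\in\partial D\cap(0,1)^k$, the boundary is a $C^1$ hypersurface, and its outer normal $\mathbf n$ at $\mathbf y_0$ has no zero entry.

One example is $D=\{\mathbf y\in[0,1]^k:y_1+\dots+y_k\le c\}$ with $1<c<k$. Another is the intersection of $[0,1]^k$ with a concentric ball of radius in $(1/2,\sqrt k/2)$. When $k\ge2$, we write $B$ for the set of the last $k$ coordinates and call the others *free*. When $k=1$, all coordinates are free and $I=[0,1]$.

For the errors we assume

**(D)** $U_1,\dots,U_d$ are independent of each other and of $(\mathbf X,Y)$. Their characteristic functions $\phi_j$ are known and continuously differentiable. For some $\beta\ge0$ and $c_1,c_2>0$,
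$$|\phi_j(t)|\ge c_1(1+|t|)^{-\beta},\qquad |\phi_j(t)|+|\phi_j'(t)|\le c_2(1+|t|)^{-\beta}.$$

This covers the Laplace, Gamma and gamma difference errors used in [9], and also $\mathbf U=0$.

Let $p_j$ and $p_{ji}$, $i\ne j$, be the one- and two-dimensional marginals of $p1_W$. Let $q_j$ be the one-dimensional marginals of $mp1_W$. We normalize $f$ by $\int_0^1f_j=0$ for $j\ge2$, and put $p_{jj}\equiv1\{j\ge2\}$. The normal equations for (1.2) then give

$$p_j(x)f_j(x)+\sum_{i=1}^d\int_0^1p_{ji}(x,v)f_i(v)\,dv=q_j(x),\qquad 1\le j\le d. \tag{2.1}$$

### 2.2. Deconvolution weights

For $w\in C_c^\infty(\mathbb R^d)$, let $\widehat w(\mathbf t)=\int e^{-\mathrm i\mathbf t\cdot\mathbf u}w(\mathbf u)\,d\mathbf u$. As in [16], the function

$$w^\star(\mathbf z)=(2\pi)^{-d}\int e^{\mathrm i\mathbf t\cdot\mathbf z}\frac{\widehat w(\mathbf t)}{\prod_j\phi_j(t_j)}\,d\mathbf t$$

satisfies $\mathbb E(w^\star(\mathbf Z)\mid\mathbf X,Y)=w(\mathbf X)$. To use this in (2.1) we must smooth $1_W$. Smoothing at one resolution in all coordinates can cost too much variance, so we use sparse sums of the kind introduced by Smolyak [15].

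Put $\nu=d-1$ if $k=1$, and $\nu=1$ if $k\ge2$. For an integer $J\ge1$ and $h=2^{-J}$, define

$$\tau=\begin{cases}1,&2k\beta<1,\\ J^{\nu},&2k\beta=1,\\ h^{1-2k\beta}J^{2k\beta(\nu-1)},&2k\beta>1,\end{cases}\qquad M=J+\lceil(\nu-1)\log_2J\rceil .$$

We take the largest $J$ for which $\tau\le nh^{5+2\beta}$, so that

$$nh^{5+2\beta}\asymp\tau. \tag{2.2}$$

Let $\theta=1+1/(1+\beta)$. Let $\epsilon\in(0,1/2]$ be a small constant depending only on $(k,\beta)$, to be fixed in the proof of Lemma 4.3. Choose an integer $R\ge2/\epsilon$ and a smooth kernel $K$ supported in $[1/8,1/4]$, with integral one and vanishing moments of orders $1,\dots,R$. For $l\ge0$, set

$$K_l(x,u)=\begin{cases}2^lK(2^l(u-x)),&0\le x\le1-2^{-l-1},\\ 2^lK(2^l(x-u)),&1-2^{-l-1}<x\le1.\end{cases}$$

Then $K_l(x,\cdot)$ is supported in $[2^{-l-3},1-2^{-l-3}]$. Put $K_{-1}=0$ and $\delta_l=K_l-K_{l-1}$.

Now fix $j$. For $i\neq j$, let $T_{l,i}$ act on the $i$th variable of a function by $g\mapsto\int_0^1g(v)K_l(v,\cdot)\,dv$. If $j\in B$, let $T_{l,j}$ act on the $j$th variable by extending $g$ with its end values outside $[0,1]$ and convolving with $2^lK(2^l\cdot)$.

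The *blocks* are the singletons $\{i\}$ with $i\ne j$ free, together with $B$ if $k\ge2$. For a block $S$, put $T_{l,S}=\prod_{i\in S}T_{l,i}$ and $T_{-1,S}=0$. Given a level $l_S\ge0$ for each block, write $\mathbf l=(l_S)$ and

$$\Delta_{\mathbf l}=\prod_S(T_{l_S,S}-T_{l_S-1,S}),\qquad |\mathbf l|=\sum_Sl_S=t+s .$$

Here $t=l_B$, with $t=0$ if $k=1$, and $s$ is the sum of the other levels.

Let $\Lambda_j$ consist of the pairs $(l_0,\mathbf l)$ with $0\le l_0\le J$ and $\max_Sl_S\le(1+\epsilon)J$ that satisfy

1. $s\le M+\theta(J-l_0)$, if $k=1$;
2. $t\le J$ and $s\le\theta(2J-l_0-t)$, if $k\ge2$ and $j$ is free;
3. $t+s\le(2+\epsilon)J$, if $j\in B$.

We refer to these as Cases 1–3. For $x\in[0,1]$ and a function $g$ of one coordinate $u_i$, $i\ne j$, our weight is

$$w_{j,x}[g](\mathbf u)=\sum_{(l_0,\mathbf l)\in\Lambda_j}\delta_{l_0}(x,u_j)\,\Delta_{\mathbf l}(g1_W)(\mathbf u). \tag{2.3}$$

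It is smooth and supported inside $Q$. We may write $w_{j,x}[g]=\int_0^1g(v)\,w_{ji,x,v}\,dv$, where $w_{ji,x,v}$ is obtained by replacing $g$ with the unit point mass at $v$.

### 2.3. Smooth backfitting estimation

Let $\mathbb E_n$ denote the sample average, and put

$$\hat p_j(x)=\mathbb E_n\,w_{j,x}[1]^\star(\mathbf Z),\qquad \hat q_j(x)=\mathbb E_n\,Yw_{j,x}[1]^\star(\mathbf Z),\qquad \hat p_{ji}(x,v)=\mathbb E_n\,w_{ji,x,v}^\star(\mathbf Z).$$

Let $\hat p_{jj}=p_{jj}$ and $\check p_j=\max(\hat p_j,c_0/2)$, where $c_0>0$ is a lower bound for all $p_j$. We define $\hat f=\sum_j\hat f_j$ by

$$\check p_j(x)\hat f_j(x)+\sum_{i=1}^d\int_0^1\hat p_{ji}(x,v)\hat f_i(v)\,dv=\hat q_j(x),\qquad 1\le j\le d. \tag{2.4}$$

If (2.4) has no unique square integrable solution, we set all $\hat f_j=0$.

For the uniform norm we use the median device of [13]. Split the sample into $\lceil16\log n\rceil$ groups of equal size, discarding any remainder. Compute $\hat f_j$ from each group, with $J$ chosen for the group size. Take the medians at $0,1/n,\dots,1$ and interpolate linearly. We call the result $\hat f_j^{\rm med}$, and put $\hat f^{\rm med}=\sum_j\hat f_j^{\rm med}$.

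## 3. Theoretical properties

Let $\mathcal P(L)$ be the set of laws of $(\mathbf X,Y)$ that satisfy the following conditions.

**(A1)** $p\le L$ on $\mathbb R^d$, and $\mathbb E(Y^2\mid\mathbf X)\le L^2$.

**(A2)** On $Q$, we have $p\ge1/L$, and $p$ and $m$ have continuous first partial derivatives bounded by $L$.

**(A3)** The components $f_j$ of the additive projection are twice continuously differentiable, and $|f_j|,|f_j'|,|f_j''|\le L$.

The orders of smoothness of $p$ and $f_j$ are those in conditions (K2) and (K4) of [9]. By (W1), we may take $c_0=|I|^{d-1}/L$. Throughout, $d$, $W$ and the error laws are fixed. Define

$$r(n)=\begin{cases}n^{-2/(5+2\beta)},&2k\beta<1,\\[2pt] \big((\log n)^{\nu}/n\big)^{2/(5+2\beta)},&2k\beta=1,\\[2pt] \big((\log n)^{2k\beta(\nu-1)}/n\big)^{1/(2+(k+1)\beta)},&2k\beta>1.\end{cases}$$

By (2.2), $h^2\asymp r(n)$. Put $r_{n,2}=r(n)$ and $r_{n,\infty}=r(n/\log n)$.

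### 3.1. Lower and upper bounds

**THEOREM 3.1.** *Let $W$ be as in Section 2.1, assume* (D), *and let $L$ be sufficiently large. There is $c>0$ such that, for $\ell\in\{2,\infty\}$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{P\in\mathcal P(L)}P\big(\|\tilde f-f\|_{L_\ell(W)}\ge c\,r_{n,\ell}\big)>0,$$

*where the infimum is over all estimators. For each $\eta\in(0,1)$, this remains true, with $c$ depending on $\eta$, if the supremum is restricted to laws with $P(\mathbf X\notin Q)\le\eta$ in either of the following subclasses.*

(a) *The function $m$ is a certain fixed, infinitely differentiable function, and $\varepsilon$ is standard normal and independent of $\mathbf X$.*

(b) *The density $p$ is a certain fixed product density, $Y\in\{-1,1\}$, and $\sup|m|\le r_{n,\ell}^{1/2}$.*

Thus knowing the regression function does not improve the rate, and neither does knowing the design.

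**THEOREM 3.2.** *Let $W$ be as in Section 2.1 and assume* (D). *For every $L$, uniformly over $\mathcal P(L)$,*

$$\|\hat f-f\|_{L_2(Q)}=O_p(r_{n,2}),\qquad \|\hat f^{\rm med}-f\|_{L_\infty(Q)}=O_p(r_{n,\infty}).$$

*The same bounds hold for each component.*

### 3.2. The role of the window

We call a sequence the minimax rate if it satisfies both a lower bound as in Theorem 3.1 and an upper bound as in Theorem 3.2. Taking $k=1$ gives the following.

**COROLLARY 3.3.** *Let $W=[0,1]^d$, assume* (D), *and let $L$ be sufficiently large. The minimax rates over $\mathcal P(L)$ are:*

| | $L_2$ norm | uniform norm |
|---|---|---|
| $\beta<1/2$ | $n^{-2/(5+2\beta)}$ | $(\log n/n)^{2/(5+2\beta)}$ |
| $\beta=1/2$ | $((\log n)^{d-1}/n)^{1/3}$ | $((\log n)^{d}/n)^{1/3}$ |
| $\beta>1/2$ | $((\log n)^{2\beta(d-2)}/n)^{1/(2+2\beta)}$ | $((\log n)^{1+2\beta(d-2)}/n)^{1/(2+2\beta)}$ |

These are the three regimes and the powers of $n$ in the interior bounds of Corollary 3.5 in [9]. For $d=2$, our $\tau$ has the order of the square of their propagation factor $\tau_n(\beta)$, so that factor cannot be removed in the present problem. The uniform rates in the table hold up to the boundary of the cube, where the exponents in [9] are halved.

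**COROLLARY 3.4.** *Let $W=\{\mathbf x\in Q:x_{d-k+1}+\dots+x_d\le c\}$, where $2\le k\le d-1$ and $1<c<k$. Assume* (D) *and let $L$ be sufficiently large. The $L_2$ minimax rate over $\mathcal P(L)$ is $n^{-2/(5+2\beta)}$ if and only if $\beta<1/(2k)$. For $\beta>1/(2k)$ it is $n^{-1/(2+(k+1)\beta)}$.*

The removed corner may be arbitrarily small. With $k=d-1$ and any fixed $\beta>0$, the rate is $n^{-1/(2+d\beta)}$ for all large $d$, and this exponent tends to zero. With $\beta=0$, the rate is $n^{-2/5}$ for every $d$.

## 4. Proofs of theorems

Constants $c,C$ do not depend on $n$, on the levels, on $x$ and $v$, or on $P\in\mathcal P(L)$. Let $N=\lfloor\beta\rfloor+1$. For a function of any number of variables, put

$$\|w\|_{(\pm\beta)}^2=\int|\widehat w(\mathbf t)|^2\prod_i(1+|t_i|)^{\pm2\beta}\,d\mathbf t .$$

For a vector $\lambda$ with entries in $\{1,2,4,\dots\}$, put

$$\langle\lambda\rangle=\prod_i\lambda_i,\qquad \partial_\lambda=\prod_i(\partial_i/\lambda_i)^N,\qquad |w|_\lambda=\max_{0\le\gamma_i\le N}\Big\|\prod_i(\partial_i/\lambda_i)^{\gamma_i}w\Big\|_2 .$$

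Both proofs use the following standard almost orthogonality estimate.

**LEMMA 4.1.** *If $\beta>0$, then for $w_\lambda\in C_c^\infty$ and finite sums over distinct $\lambda$,*

$$\Big\|\sum w_\lambda\Big\|_{(\beta)}^2\le C\sum\langle\lambda\rangle^{2\beta}|w_\lambda|_\lambda^2,\qquad \Big\|\sum\partial_\lambda w_\lambda\Big\|_{(-\beta)}^2\le C\sum\langle\lambda\rangle^{-2\beta}|w_\lambda|_\lambda^2 .$$

*For a single term, both bounds also hold when $\beta=0$.*

PROOF. Let $F_\lambda=|\widehat w_\lambda|\prod_i(1+|t_i|/\lambda_i)^N$, so that $\|F_\lambda\|_2\le C|w_\lambda|_\lambda$. Put $y_i=(1+|t_i|)/\lambda_i$. The weighted Fourier transforms of $w_\lambda$ and $\partial_\lambda w_\lambda$ are bounded, respectively, by

$$\langle\lambda\rangle^{\beta}F_\lambda\prod_i\min(y_i^\beta,y_i^{\beta-N})\quad\text{and}\quad\langle\lambda\rangle^{-\beta}F_\lambda\prod_i\min(y_i^{N-\beta},y_i^{-\beta}).$$

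Both products are at most one. If $\beta>0$, their squares are summable over $\lambda$, uniformly in $\mathbf t$. Apply the Cauchy–Schwarz inequality and integrate. □

### 4.1. Proof of Theorem 3.2

Fix $j$ and $x$. Below, $q$ is $p$ or $mp$, and $\psi$ is $\delta_{l_0}(x,u_j)$ or $K_{l_0}(x,u_j)$ with $l_0\le J$.

Let $\mu=\max_Sl_S$, except that $l_B$ is left out of the maximum when $j\in B$ and $t\le(1+\epsilon)J$. Let $\lambda_i=2^{l_S}$ for $i\in S$, $i\ne j$. Let $\lambda_j=2^{l_0}$ if $j$ is free, and $\lambda_j=2^{\max(l_0,t)}$ if $j\in B$.

**LEMMA 4.2.** *Let $G=g1_W$, where $g$ depends on one coordinate other than $u_j$ and $|g|,|g'|\le C$. Then*

$$|\psi\Delta_{\mathbf l}G|_\lambda^2\le C2^{l_0-|\mathbf l|}, \tag{4.1}$$

$$\Big|\int\psi\,(\Delta_{\mathbf l}G)\,q\Big|\le C2^{-\mu-|\mathbf l|}. \tag{4.2}$$

*If $j$ is free, then also*

$$\Big|\int\delta_{l_0}(x,u_j)\,(\Delta_{\mathbf l}G)\,q\Big|\le C2^{-l_0-|\mathbf l|}. \tag{4.3}$$

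*If $g$ is only integrable, the left side of (4.2) is at most $C2^{-\mu}\|g\|_1$. If $g$ is a unit point mass, (4.1) holds with an extra factor $4^{\max_Sl_S}$.*

PROOF. In this proof, $L_1$ norms of functions of $\mathbf u$ are taken in the variables other than $u_j$, uniformly in $u_j$. Both $G$ and $\Delta_{\mathbf l}G$ factorize over the blocks. Let $G_S$ be the factor of $G$ on $S$. At level zero, every derivative of $T_{0,S}G_S$ is bounded. At a level $l\ge1$, we claim that

$$(T_{l,S}-T_{l-1,S})G_S=\sum_{i\in S}(2^{-l}\partial_i)^{R_i}V_i, \tag{4.4}$$

where $R_i=1$ for $i\ne j$ and $R_j=R$. Here the $V_i$ are smooth, have compact support in $(0,1)$ in each variable other than $u_j$, and satisfy

$$\|(2^{-l}\partial)^\gamma V_i\|_\infty\le C_\gamma,\qquad\|(2^{-l}\partial)^\gamma V_i\|_1\le C_\gamma2^{-l} \tag{4.5}$$

for every multi-index $\gamma$.

To see this, telescope the difference of products. The $i$th term has $T_{l,i}-T_{l-1,i}$ in coordinate $i$, and an operator of level $l$ or $l-1$ in each other coordinate. The latter operators, also when followed by powers of $2^{-l}\partial$, are uniformly bounded in both norms of (4.5). It therefore suffices to examine coordinate $i$.

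Suppose first that $i\ne j$. Write $\delta_l(v,u)=2^{-l}\partial_uH_l(v,u)$ with $H_l(v,u)=2^l\int_0^u\delta_l(v,u')\,du'$. Since $\delta_l(v,\cdot)$ has integral zero, $H_l(v,\cdot)$ is supported in $[2^{-l-3},1-2^{-l-3}]$ and within distance $2^{-l-1}$ of $v$. Moreover, $|(2^{-l}\partial_u)^\gamma H_l|\le C_\gamma2^l$.

For $v\le1-2^{-l}$, the function $H_l$ is a convolution kernel of integral zero, because the first moment of $K$ vanishes. Hence $\int_0^1\partial_u^\gamma H_l(v,u)\,dv=0$ for $2^{-l}\le u\le1-2^{1-l}$. For such $u$ we may replace $\varphi(v)$ by $\varphi(v)-\varphi(u)$ in the next display, and the remaining $u$ have measure $O(2^{-l})$. This gives

$$\int\Big|\int_0^1\varphi(v)(2^{-l}\partial_u)^\gamma H_l(v,u)\,dv\Big|\,du\le C_\gamma2^{-l}\big(\sup|\varphi|+\mathrm{TV}(\varphi)\big).$$

By convexity of $D$, the total variation of $G_S$ on every line parallel to an axis is bounded. So (4.5) holds.

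Now suppose that $i=j$. The moment conditions give $K-K(\cdot/2)/2=H^{(R)}$ for some $H\in C_c^\infty$ with $\int H=0$. We obtain $V_j$ by convolving with $2^lH(2^l\cdot)$ in coordinate $j$. By (W2), the extended $G_B$ is a Lipschitz function of $u_j$ with values in $L_1$. As $H$ and its derivatives have integral zero, (4.5) follows. This proves the claim.

Inequality (4.1) now follows from Leibniz's rule and $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$. Since $\int|\psi|\,du_j\le C$, the integrals in (4.2) and (4.3) are $O(2^{-|\mathbf l|})$. It remains to gain the additional factors. Let $q^x$ denote $q$ with $u_j$ frozen at $x$.

For (4.3) with $l_0\ge1$, the function $\Delta_{\mathbf l}G$ does not depend on $u_j$. We may therefore replace $q$ by $q-q^x$, which is $O(2^{-l_0})$ on the support of the integrand.

For (4.2) with $\mu\ge1$, use (4.4) in a block where $\mu$ is attained. In a term with $i\ne j$, one integration by parts gains $2^{-\mu}$. A term with $i=j$ occurs only if $\mu=t>(1+\epsilon)J$. There we split $q=q^x+(q-q^x)$. For the first part, $R$ integrations by parts gain $2^{-R(t-l_0)}\le2^{-t}$. For the second, one integration by parts gains $2^{-t}$, since $\partial_j\{\psi(q-q^x)\}$ is $O(2^{l_0})$ on a $u_j$-interval of length $O(2^{-l_0})$.

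Finally, consider the block that contains the variable of $g$. For integrable $g$, the second bound in (4.5) becomes $C_\gamma\|g\|_1$. For a point mass, the two bounds become $C_\gamma2^l$ and $C_\gamma$. The same arguments then give the last two assertions. □

**LEMMA 4.3.** *For $g$ as in the first sentence of Lemma 4.2,*

$$\Big|\int w_{j,x}[g]\,q-\int_WK_J(x,u_j)\,g\,q\Big|\le Ch^2,\qquad n^{-1}\|w_{j,x}[g]\|_{(\beta)}^2\le Ch^4. \tag{4.6}$$

*For integrable $g$, the first expression is at most $o(1)\|g\|_1$, uniformly. Also, $n^{-1}\|w_{ji,x,v}\|_{(\beta)}^2\le Ch$.*

PROOF. *Bias.* The sum of $\Delta_{\mathbf l}G$ over $\max_Sl_S\le l$ equals $\prod_ST_{l,S}G$. As $l\to\infty$, it converges to $G$ in $L_1$ on the support of $\psi$. Also $\sum_{l_0\le J}\delta_{l_0}=K_J$. Thus the bias is the sum of the terms omitted from (2.3).

By (4.2), the terms with $\max_Sl_S>(1+\epsilon)J$ have absolute sum $O(Jh^{2+2\epsilon})=O(h^2)$. We may therefore disregard that restriction. Put $a=J-l_0$ and $b=J-t$.

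In Case 1, (4.3) bounds the omitted terms by

$$C\sum_{a\ge0}2^{-J+a}(J+a)^{\nu-1}2^{-M-\theta a}\le Ch^2 .$$

In Case 2, first sum the terms with $t>J$ over $l_0$. By (4.2) with $\psi=K_J$, they contribute at most $C\sum_{t>J}2^{-2t}\le Ch^2$. By (4.3), the other omitted terms contribute at most

$$Ch^2\sum_{a,b\ge0}2^{a+b}\sum_{s>\theta(a+b)}(1+s)^d2^{-s}\le Ch^2 .$$

In Case 3, the omitted terms contribute at most $CJ\sum_{|\mathbf l|>(2+\epsilon)J}2^{-|\mathbf l|}\le Ch^2$.

In all cases, each omitted index has $|\mathbf l|>J$ and $\mu\ge|\mathbf l|/(3d)$. For the latter, note that if $t$ is left out of $\mu$, an omitted index has $s>J\ge t/2$. So for integrable $g$ the bias is at most $CJ\|g\|_1\sum_{|\mathbf l|>J}2^{-|\mathbf l|/(3d)}=o(1)\|g\|_1$.

*Variance.* By (2.2), we must show that $\|w_{j,x}[g]\|_{(\beta)}^2\le Ch^{-1-2\beta}\tau$. In Cases 1 and 2 the vectors $\lambda$ are distinct, and (4.1) gives

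$$\langle\lambda\rangle^{2\beta}|\delta_{l_0}\Delta_{\mathbf l}G|_\lambda^2\le C2^{(2\beta+1)l_0+(2k\beta-1)t+(2\beta-1)s}. \tag{4.7}$$

If $2k\beta<1$, the square roots of these bounds sum to $O(h^{-1/2-\beta})$, and the triangle inequality suffices. Otherwise $\beta>0$, and by Lemma 4.1 it suffices to sum (4.7). If $2k\beta=1$, the sum is $O(h^{-1-2\beta}J^\nu)$.

Let $2k\beta>1$. In Case 1 we have $\theta(2\beta-1)<2\beta+1$, so the sum is at most

$$C\sum_{a\ge0}2^{(2\beta+1)(J-a)}(J+a)^{\nu-1}2^{(2\beta-1)(M+\theta a)}\le Ch^{-1-2\beta}J^{\nu-1}2^{(2\beta-1)M}\le Ch^{-1-2\beta}\tau .$$

In Case 2 it is at most

$$Ch^{-1-2\beta}\tau\sum_{a,b\ge0}(1+a+b)^d\,2^{-(2\beta+1)a-(2k\beta-1)b+\theta(2\beta-1)_+(a+b)} .$$

This series converges because $\theta(2\beta-1)_+<\min(2\beta+1,2k\beta-1)$ for $k\ge2$.

In Case 3 we first sum over $l_0$. Lemma 4.1 and (4.1) give

$$\|K_J\Delta_{\mathbf l}G\|_{(\beta)}^2\le Ch^{-1-2\beta}2^{E},\qquad E=2\beta(t-J)_++(2(k-1)\beta-1)t+(2\beta-1)s .$$

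If $2k\beta\le1$, then $(t-J)_+\le t/2$ yields $E\le-t/(2k)-s/2$, and the triangle inequality suffices.

If $2k\beta>1$, consider the maximum of $E/J$ over real $t,s\ge0$ with $t\le(1+\epsilon)J$ and $t+s\le(2+\epsilon)J$. It does not depend on $J$ and is continuous in $\epsilon$. At $\epsilon=0$ it equals

$$\max\{(4\beta-2)_+,\ 2k\beta-1-\min(2\beta,1)\}<2k\beta-1 .$$

We fix $\epsilon$ so small that the maximum stays below $2k\beta-1$. There are $O(J^d)$ terms, so the triangle inequality again suffices.

For a point mass, all these bounds are multiplied by at most $4^{(1+\epsilon)J}\le h^{-3}$. □

We now prove the theorem. By (A1), (D) and Plancherel's identity,

$$\mathbb E\big[(1+Y^2)\,w^\star(\mathbf Z)^2\big]\le C\|w\|_{(\beta)}^2 .$$

By (A2) and (W2), the section of $p1_W$ at $u_j=x$ is Lipschitz in $x$ with values in $L_1$. Hence $p_j$ is Lipschitz, and $\|p_{ji}(x,\cdot)-p_{ji}(x',\cdot)\|_2\le C|x-x'|^{1/2}$. Lemma 4.3 now shows that, uniformly in $x$,

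$$\operatorname{Var}\hat p_j(x)\le Ch^4,\qquad|\mathbb E\hat p_j(x)-p_j(x)|\le Ch,\qquad\mathbb E\|\hat p_{ji}(x,\cdot)-p_{ji}(x,\cdot)\|_2^2=o(1). \tag{4.8}$$

For the bias in the last statement, we have used the bound for integrable $g$ and duality.

Consider the residual

$$\varrho_j(x)=\hat q_j(x)-\check p_j(x)f_j(x)-\sum_i\int\hat p_{ji}(x,v)f_i(v)\,dv ,$$

in which the term $i=j$ vanishes. For large $n$ we have $\mathbb E\hat p_j\ge c_0/2$, and so $|\check p_j-\hat p_j|\le|\hat p_j-\mathbb E\hat p_j|$. Replacing $\check p_j$ by $\hat p_j$ therefore changes $\varrho_j(x)$ by $O(h^2)$ in root mean square.

After this replacement, (4.6) shows that the variance is $O(h^4)$. It also shows that the mean is, up to $O(h^2)$,

$$\int_WK_J(x,u_j)\Big\{m(\mathbf u)-f_j(x)-\sum_{i\ne j}f_i(u_i)\Big\}p(\mathbf u)\,d\mathbf u=\int K_J(x,u)\{f_j(u)-f_j(x)\}p_j(u)\,du .$$

The equality holds because $m-f$ is orthogonal to additive functions in $L_2(p1_W)$. The last integral is $O(h^2)$, since

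$$\{f_j(u)-f_j(x)\}p_j(u)=f_j'(x)p_j(x)(u-x)+O((u-x)^2).$$

Thus

$$\sup_x\mathbb E\varrho_j(x)^2\le Ch^4. \tag{4.9}$$

On $d$-tuples $\mathbf g$ of functions in $L_2[0,1]$, define $(A\mathbf g)_j=p_j^{-1}\sum_i\int p_{ji}(\cdot,v)g_i(v)\,dv$. Define $\hat A$ in the same way from $\check p_j$ and $\hat p_{ji}$. With $\bar g_j=\int_0^1g_j$, we have

$$\sum_j\int p_jg_j(\mathbf g+A\mathbf g)_j=\int_W\Big(\sum_jg_j\Big)^2p+\sum_{j\ge2}\bar g_j^{\,2}\ge c\|\mathbf g\|^2. \tag{4.10}$$

To verify the inequality, note that $W$ contains the box $\{\mathbf u\in Q:u_i\in I\text{ for }i\ne j\}$. The integral of $(\sum_ig_i)^2$ over this box is at least $|I|^{d-1}\|g_j-\bar g_j\|_2^2$. So the integral over $W$ controls every $g_j-\bar g_j$, and hence also $\sum_j\bar g_j$. The remaining sum then controls the individual means.

The quadratic form in (4.10) is that of a bounded self-adjoint operator, and $c_0\le p_j\le L$. Hence $\mathrm{Id}+A$ has a uniformly bounded inverse. By (4.8), the Hilbert–Schmidt norm of $\hat A-A$ tends to zero in mean square. Thus, with probability tending to one uniformly over $\mathcal P(L)$, the operator $\mathrm{Id}+\hat A$ has an inverse of norm at most $C$.

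On this event, the errors $e_j=\hat f_j-f_j$ satisfy $(\mathbf e+\hat A\mathbf e)_j=\varrho_j/\check p_j$. Therefore

$$\|\mathbf e\|\le C\|\boldsymbol\varrho\|,\qquad |e_j(x)|\le C\Big(|\varrho_j(x)|+\|\mathbf e\|\sum_i\|\hat p_{ji}(x,\cdot)\|_2\Big).$$

Together with (4.9), the first inequality proves the $L_2$ bound.

By the second, there is $C_1$ such that $P(|e_j(x)|>C_1r(n))\le1/4$ for all $j$, $x$, $P$ and large $n$. Apply this to each of the $\lceil16\log n\rceil$ groups. By Hoeffding's inequality, the median at a given grid point errs by more than $Cr(n/\log n)$ with probability at most $n^{-2}$. There are $d(n+1)$ medians, and interpolation adds an error $O(n^{-2})$. This proves the uniform bound. □

### 4.2. Proof of Theorem 3.1

Write $W=[0,1]\times W'$ and $\mathbf x=(x_1,\mathbf x')$. Choose a density $\pi_0\le1$ on $\mathbb R$ with $\pi_0(x)\ge c(1+x^2)^{-1}$ that is constant, and at least $1-\eta/(2d)$, on an interval $[-\eta',1+\eta']$ with $\eta'>0$. Put $p_0(\mathbf x)=\prod_i\pi_0(x_i)$. The use of a heavy-tailed baseline density follows Fan [4].

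The main step is to construct a function whose integral over $W'$ is hard to see through the errors.

**LEMMA 4.4.** *There is a compact set $\Omega\subset\mathbb R^{d-1}$, with $W'\setminus\Omega$ having nonempty interior, such that for all large $J$ some smooth $\Phi$ supported in $\Omega\cap[-\eta',1]^{d-1}$ satisfies*

$$|\Phi|\le C,\qquad|\nabla\Phi|\le C/h,\qquad\int_{\mathbb R^{d-1}}\Phi=0,\qquad\int_{W'}\Phi\asymp h,\qquad\|\Phi\|_{(-\beta)}^2\le Ch^2/\tau .$$

PROOF. Let $l_*$ be a large fixed integer. For $\mathbf l\in\{l_*,l_*+1,\dots\}^\nu$, we first construct functions $\Phi_{\mathbf l}=\partial_\lambda w_{\mathbf l}$, with distinct $\lambda=\lambda(\mathbf l)$, such that

$$\begin{gathered}|\Phi_{\mathbf l}|\le C,\qquad|\nabla\Phi_{\mathbf l}|\le C2^{\max_il_i},\qquad\int_{W'}\Phi_{\mathbf l}\asymp2^{-|\mathbf l|},\\ \langle\lambda\rangle\asymp2^{k|\mathbf l|},\qquad|w_{\mathbf l}|_\lambda^2\le C2^{-|\mathbf l|}.\end{gathered} \tag{4.11}$$

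Take $\chi\in C_c^\infty(-1,1)$ equal to one near $[-1/2,1/2]$, and put $\zeta(x)=-\chi(x)x^{N-1}/(N-1)!$. Then $\zeta^{(N)}$ is supported in $\{1/2<|x|<1\}$, and $\int_0^1\zeta^{(N)}=1$.

If $k=1$, let

$$\Phi_{\mathbf l}(\mathbf x')=\prod_{i=1}^{\nu}\zeta^{(N)}(2^{l_i}x_{i+1}).$$

Then (4.11) holds with $\lambda_i=2^{l_i}$, and the $\Phi_{\mathbf l}$ have disjoint supports. We take $\Omega=[-1/2,1/2]^{d-1}$.

If $k\ge2$, put $\mathcal D=\partial_1^N\cdots\partial_k^N$. With $\delta$ the Dirac distribution,

$$\mathcal D\,1\{\mathbf n\cdot\mathbf y\le0\}=-\Big(\prod_in_i^N\Big)\delta^{(kN-1)}(\mathbf n\cdot\mathbf y).$$

By (W3), this distribution is nonzero on the unit ball. So some smooth $\zeta_0$ supported in that ball has $\int_{\mathbf n\cdot\mathbf y\le0}\mathcal D\zeta_0=1$.

Within the unit ball, $2^l(D-\mathbf z)$ converges in measure to this half-space as $l\to\infty$ and $\mathbf z\to\mathbf y_0$ along $\partial D$. Hence, for $l\ge l_*$ and all $\mathbf z\in\partial D$ in a small fixed neighborhood of $\mathbf y_0$,

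$$\tfrac12\,2^{-kl}\le\int_D(\mathcal D\zeta_0)(2^l(\mathbf y-\mathbf z))\,d\mathbf y\le2\cdot2^{-kl}.$$

Choose a number of such points $\mathbf z$ of order $2^{(k-1)l}$, at mutual distances exceeding $2^{1-l}$. With $\mathbf y$ denoting the last $k$ coordinates, let

$$\Phi_l(\mathbf x')=\prod_{i=2}^{d-k}\zeta^{(N)}(2^{l_*}x_i)\ \sum_{\mathbf z}(\mathcal D\zeta_0)(2^l(\mathbf y-\mathbf z)).$$

Then (4.11) holds with $\lambda=(2^{l_*},\dots,2^{l_*},2^l,\dots,2^l)$. We take for $\Omega$ the product of $[-1/2,1/2]^{d-k-1}$ and a small closed ball around $\mathbf y_0$.

In both cases $\int\Phi_{\mathbf l}=0$. For $\beta>0$, Lemma 4.1 gives

$$\Big\|\sum c_{\mathbf l}\Phi_{\mathbf l}\Big\|_{(-\beta)}^2\le C\sum c_{\mathbf l}^2\,2^{-(1+2k\beta)|\mathbf l|}. \tag{4.12}$$

If $2k\beta<1$, take $\Phi=h\,\Phi_{(l_*,\dots,l_*)}$.

If $2k\beta=1$, take

$$\Phi=hJ^{-\nu}\sum_{l_*\le l_i\le J/(2\nu)}2^{|\mathbf l|}\Phi_{\mathbf l}.$$

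The number of terms is of order $J^\nu$. So $|\Phi|\le Ch^{1/2}$, $|\nabla\Phi|\le C$ and $\int_{W'}\Phi\asymp h$. By (4.12), the squared norm is at most $Ch^2J^{-\nu}$.

If $2k\beta>1$, take

$$\Phi=\sum_{|\mathbf l|=M,\ l_*\le l_i\le J}\Phi_{\mathbf l}.$$

The number of terms is of order $J^{\nu-1}$, and their supports are disjoint. This gives the bounds on $\Phi$ and $\nabla\Phi$, and $\int_{W'}\Phi\asymp J^{\nu-1}2^{-M}\asymp h$. By (4.12), the squared norm is at most $Ch2^{-2k\beta M}\le Ch^2/\tau$. □

*The hypotheses.* In subclass (a), the density will depend nonlinearly on the perturbation in $x_1$. We therefore need cancellation that survives a nonlinear map, and we obtain it from the Prouhet–Thue–Morse signs [1]. These are the $\sigma_i\in\{-1,1\}$ defined by

$$\sum_{i=0}^{2^N-1}\sigma_iz^i=\prod_{a=0}^{N-1}(1-z^{2^a}).$$

For every $F\in C_c^\infty(0,1)$,

$$\sum_i\sigma_iF(\cdot-i)=\big(F*1_{[0,1]}*1_{[0,2]}*\dots*1_{[0,2^{N-1}]}\big)^{(N)}, \tag{4.13}$$

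and the convolution is supported in $(0,2^N)$.

Fix a nonzero $\rho\in C_c^\infty(0,1)$ with $\int\rho=0$, and let $n_h=2^{J-N-1}$. For $\omega\in\{-1,1\}^{n_h}$, define

$$\Psi_\omega(x_1)=\sum_{b=0}^{n_h-1}\ \sum_{i:\,\sigma_i=\omega_b}\rho(x_1/h-2^Nb-i).$$

The summands have disjoint supports in $[0,1/2]$. Let $\bar\Phi=|W'|^{-1}\int_{W'}\Phi\asymp h$. For a small constant $\alpha>0$, put

$$\Gamma_\omega(\mathbf x)=\alpha h\,\Psi_\omega(x_1)\Phi(\mathbf x'),\qquad f_\omega(\mathbf x)=\alpha h\,\bar\Phi\,\Psi_\omega(x_1).$$

The $C^1$ norm of $\Gamma_\omega$ and the $C^2$ norm of $f_\omega$ are $O(\alpha)$, and $\sup|\Gamma_\omega|\le C\alpha h$.

A product of a function of $x_1$ with integral zero over $[0,1]$ and a function of $\mathbf x'$ with integral zero over $W'$ is orthogonal in $L_2(W)$ to every additive function. The difference $\Gamma_\omega-f_\omega$ is such a product.

For (b), take $p=p_0$ and $P(Y=\pm1\mid\mathbf X)=(1\pm\Gamma_\omega(\mathbf X))/2$. Then $m=\Gamma_\omega$. Since $p_0$ is constant on $W$, the additive projection is $f_\omega$.

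For (a), fix $m(\mathbf x)=m_1(x_1)m_2(\mathbf x')$, where $m_1,m_2\in C_c^\infty$ satisfy

$$m_1=1\text{ on }[0,1/2],\qquad m_2=1\text{ on }\Omega,\qquad\int_0^1m_1=\int_{W'}m_2=0 .$$

Take standard normal $\varepsilon$ and

$$p_\omega=p_0\Big(1+\frac{\Gamma_\omega}{1-f_\omega}\Big).$$

For large $J$ we have $p_0/2\le p_\omega\le2p_0$. Moreover, $p_\omega$ integrates to one, because $\int\Phi=0$ and $p_0$ is constant on the support of $\Gamma_\omega$. As $m=1$ on that support,

$$(m-f_\omega)\,p_\omega=p_0\,(m+\Gamma_\omega-f_\omega).$$

The right side is orthogonal in $L_2(W)$ to additive functions. So the additive projection is again $f_\omega$.

For large $L$ and $J$ and small $\alpha$, both families lie in $\mathcal P(L)$. They also meet the further restrictions of the theorem when $h^2\asymp r_{n,\ell}$.

*The divergences.* Let $P_\omega$ be the law of $(\mathbf Z,Y)$, let $P_U$ be the law of $\mathbf U$, and let $d_H$ be the Hamming distance between $\omega$ and $\omega'$. Put $\Xi=p_\omega-p_{\omega'}$ in (a), and $\Xi=p_0(\Gamma_\omega-\Gamma_{\omega'})$ in (b). In both cases $\Xi=\alpha h\,p_0(\mathbf 0)\,\xi(x_1)\Phi(\mathbf x')$, where

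$$\xi(x_1)=\sum_{b:\,\omega_b\ne\omega_b'}\omega_b\sum_i\sigma_iF(x_1/h-2^Nb-i).$$

Here $F=\rho/(1-\alpha h\bar\Phi\rho)$ in (a), and $F=\rho$ in (b). Each derivative of $F$ is bounded uniformly in $J$. By (4.13), $\xi=h^Nw^{(N)}$ for some $w$ with $|w|_{1/h}^2\le Ch\,d_H$. Lemmas 4.1 and 4.4 then give

$$\|\Xi\|_{(-\beta)}^2\le C\alpha^2h^2\cdot h^{1+2\beta}d_H\cdot h^2/\tau. \tag{4.14}$$

In (a), let $\varphi$ be the standard normal density. The densities of $P_\omega$ and $P_{\omega'}$ differ by $\varphi(y-1)(\Xi*P_U)(\mathbf z)$. Each is at least $\frac12\varphi(|y|+\|m\|_\infty)(p_0*P_U)(\mathbf z)$, and $\varphi(y-1)^2/\varphi(|y|+\|m\|_\infty)$ is integrable.

In (b), the densities differ by $\pm\frac12\Xi*P_U$, and each is at least $\frac14p_0*P_U$.

Since $(p_0*P_U)(\mathbf z)\ge c\prod_i(1+z_i^2)^{-1}$, we obtain in both cases

$$\chi^2(P_\omega,P_{\omega'})\le C\int\prod_i(1+z_i^2)\,(\Xi*P_U)^2\,d\mathbf z\le C\sum_{\gamma\in\{0,1\}^d}\|\mathbf x^\gamma\Xi\|_{(-\beta)}^2\le C\|\Xi\|_{(-\beta)}^2 .$$

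The second inequality uses Plancherel's identity and the bounds on $\phi_j$ and $\phi_j'$ in (D). For the third, $\mathbf x^\gamma$ agrees on the support of $\Xi$ with a fixed function in $C_c^\infty$. Multiplication by such a function is bounded in $\|\cdot\|_{(-\beta)}$, by Young's inequality and the bound $(1+|t|)^{-\beta}\le(1+|t'|)^{-\beta}(1+|t-t'|)^\beta$.

With (4.14), it follows that

$$\mathrm{KL}(P_\omega^n,P_{\omega'}^n)\le C\alpha^2\,\frac{nh^{5+2\beta}}{\tau}\,d_H. \tag{4.15}$$

For $\omega\ne\omega'$ we also have

$$\|f_\omega-f_{\omega'}\|_{L_2(W)}^2\ge c\alpha^2h^5d_H,\qquad\|f_\omega-f_{\omega'}\|_{L_\infty(W)}\ge c\alpha h^2. \tag{4.16}$$

*Conclusion.* We use Theorem 2.5 of [18] in the following form. Suppose that sample laws $\mathbb P_0,\dots,\mathbb P_V$, $V\ge2$, have targets at mutual distances at least $2\kappa$, and that $\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le(\log V)/16$ for all $i$. Then, under one of these laws, any given estimator errs by at least $\kappa$ with probability at least an absolute positive constant.

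For the $L_2$ norm, choose $J$ by (2.2). The Varshamov–Gilbert bound ([18], Lemma 2.9) supplies $V+1$ sign vectors, $V\ge2^{n_h/8}$, at mutual Hamming distances at least $n_h/8$. By (4.15), the divergences are at most $C\alpha^2n_h$, which is below $(\log V)/16$ for small $\alpha$. By (4.16), the targets are separated by at least a constant times $h^2\asymp r(n)$.

For the uniform norm, choose $J$ by (2.2) with $n/\log n$ in place of $n$. Use one sign vector and its $V=n_h$ neighbors at Hamming distance one. The divergences are at most $C\alpha^2\log n$, while $\log n_h\asymp\log n$. So the condition again holds for small $\alpha$. The targets are separated by at least a constant times $h^2\asymp r(n/\log n)$. This completes the proof. □

## 5. Concluding remarks

We have found the minimax rates for additive projections on the cube and on a family of convex windows. The threshold $1/2$ and the exponent $1/(2+2\beta)$ of [9] are the case $k=1$ of the threshold $1/(2k)$ and the exponent $1/(2+(k+1)\beta)$. The choice of a trimming rule among these windows has no effect on the rate with exact covariates, but it can cost a power of $n$ with contaminated ones.

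Our windows leave at least one coordinate free, and the lower bound uses that coordinate to compute the projections exactly. Windows that constrain all $d$ coordinates jointly are not covered. We have also kept the orders of smoothness used in [9], and our estimator is tuned to them. Other orders, and adaptation to them, remain to be studied for this target.
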